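# The Cost of Regression with Curl-Free and Divergence-Free Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ridge regression with a curl-free or divergence-free kernel on $N$ points of $\mathbb R^d$ is a linear system with $Nd$ unknowns. Conjugate gradient solves it in $O(N^3d^2)$ operations. We show that for curl-free Matérn kernels of smoothness $1<\nu\le2$ it can be solved to high accuracy in $\tilde O(N^2d)$ operations, the cost of one product with the Gram matrix up to logarithms. This holds for arbitrary data in every dimension, and the regularization parameter enters only through its logarithm. Scalar regression with the Laplace kernel is a special case. Some limit on smoothness appears to be necessary: for $\nu>3$, and for the Gaussian kernel, instances with $N,d\le m^{1/2+o(1)}$ encode every polynomially conditioned linear system with $m$ nonzero entries. Finally, every radial divergence-free kernel, however smooth, can be handled in $\tilde O(N^3+N^2d)$ operations.

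**Keywords:** Operator-Valued Kernel, Vector Field Learning, Linear Solver, Whitney Extension

## 1. Introduction

This paper studies how fast an operator-valued kernel machine can be trained without approximating the kernel. For decomposable kernels, ridge regression reduces to a Stein equation, which separates inputs from outputs. The standard non-decomposable examples are the curl-free and divergence-free kernels (Macêdo and Castro, 2008). Curl-free regression is also Gaussian process regression from gradient observations, and is used in high dimension to learn force fields (Chmiela et al., 2017).

Brault and d'Alché-Buc (n.d.), extending Brault et al. (2016), introduced operator-valued random Fourier features to avoid the $O(N^3d^3)$ cost of a direct solution. They also noted that the cubic dependence on the output dimension persists after approximation unless further structure is used. We ask how much of this cost is inherent. The answer depends on the constraint and, for curl-free fields, on smoothness. Their spectral representation of the kernel is central to our proofs, although our algorithms sample no frequencies.

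### 1.1 Outline and contributions

Section 2 defines the problem and reviews earlier work. Section 3 gives the solver for curl-free Matérn kernels. It rests on an extension inequality whose constants do not depend on the dimension. Section 4 shows that smooth curl-free kernels are as hard as general sparse linear systems. Section 5 treats divergence-free kernels, and Section 6 concludes. Quoted results are stated in Appendix A and proofs are in Appendix B.

Table 1: Cost of ridge regression. $\tilde O$ hides logarithms of size, accuracy and regularization.

| Kernel | Operations | Reference |
|---|---|---|
| Curl-free, Matérn $1<\nu\le2$ | $\tilde O(N^2d)$ | Theorem 2 |
| Curl-free, Matérn $\nu>3$ or Gaussian | not $\tilde O((N+d)^{4-c})$, unless sparse systems take subquadratic time | Theorem 9 |
| Divergence-free, any radial kernel | $\tilde O(N^3+N^2d)$ | Theorem 12 |

## 2. Background

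We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm, and $e_\omega(x)=\exp(\mathrm i\langle\omega,x\rangle)$.

### 2.1 Kernels for vector fields

Let $\varphi(\delta)=\mathbf E\cos\langle\omega,\delta\rangle$, where $\omega\in\mathbb R^d$ has a rotation-invariant law and $0<\mathbf E|\omega|^2<\infty$. With $k=-\Delta\varphi$, the two kernels have signatures
$$K^{curl}(\delta)=-\nabla\nabla^{\mathsf T}\varphi(\delta)=\mathbf E\big[\cos\langle\omega,\delta\rangle\,\omega\omega^{\mathsf T}\big],\qquad K^{div}(\delta)=k(\delta)I-K^{curl}(\delta).$$
Both have the form $a(|\delta|)I+b(|\delta|)\delta\delta^{\mathsf T}$. We count operations in exact real arithmetic, with unit cost for evaluating these radial functions. Applying $K(\delta)$ to a vector thus costs $O(d)$.

The *Matérn* function $\varphi_\nu$ corresponds to $\omega=\sqrt t\,g$, where $g\sim\mathcal N(0,I_d)$ and $t$ is independent of $g$ with density
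$$p_\nu(t)=\frac{t^{-\nu-1}e^{-1/(2t)}}{2^\nu\Gamma(\nu)}.$$
For instance $\varphi_{1/2}(\delta)=e^{-|\delta|}$ and $\varphi_{3/2}(\delta)=(1+|\delta|)e^{-|\delta|}$. The Gaussian kernel corresponds to $t=1$. Bandwidths are absorbed by rescaling the data.

### 2.2 Ridge regression

Given $x_i,y_i\in\mathbb R^d$, $1\le i\le N$, and $\lambda>0$, the minimizer of $\sum_i|f(x_i)-y_i|^2+\lambda\|f\|_K^2$ is $\sum_iK(\cdot-x_i)\alpha_i^\circ$, where
$$H\alpha^\circ=y,\qquad H=\mathbf K+\lambda I,\qquad\mathbf K=(K(x_i-x_j))_{i,j}.$$

**Definition 1 (Approximate solution)** *Let $\|\alpha\|_H^2=\alpha^{\mathsf T}H\alpha$. An $\epsilon$-solution is a vector $\alpha$ with $\|\alpha-\alpha^\circ\|_H\le\epsilon\|\alpha^\circ\|_H$.*

Put $\Lambda_\alpha(f)=\sum_i\langle\alpha_i,\nabla f(x_i)\rangle$. For a curl-free kernel,
$$\|\alpha\|_H^2=\mathbf E|\Lambda_\alpha(e_\omega)|^2+\lambda|\alpha|^2.\tag{1}$$

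### 2.3 Earlier work

The $O(N^2d)$ matrix-vector product was exploited by de Roos et al. (2021) and Ament and Gomes (2022). It yields $O(N^3d^2)$ operations by conjugate gradient. The former authors also give a direct method costing $O(N^2d+N^6)$ when $N<d$. To our knowledge, these are the best bounds uniform in the data and in $\lambda$, apart from gains due to fast matrix multiplication, which leave them above $(Nd)^2$ when $d\le N$.

Other solvers need more assumptions. Dual coordinate ascent has a cost polynomial in $1/\lambda$ (Shalev-Shwartz and Zhang, 2013). Nearly quadratic solvers for dense systems require conditions on the spectrum (Dereziński and Yang, 2024). Sparse Cholesky factorization is nearly linear for Matérn-type kernels, including derivative data, but its bounds are exponential in $d$ (Schäfer et al., 2021; Chen et al., 2025).

On the negative side, Backurs et al. (2017) prove conditional quadratic lower bounds for scalar Gaussian regression. Reductions from general to structured linear systems were developed by Kyng and Zhang (2017).

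## 3. Main contribution: a fast solver for curl-free Matérn kernels

In this section $1<\nu\le2$, $0<\lambda\le1$ and $L=2+\log(N/\lambda)$. Implied constants depend only on $\nu$.

**Theorem 2 (Curl-free regression)** *For the curl-free kernel of $\varphi_\nu$, any data in any dimension and any $\epsilon\in(0,1/2]$, Algorithm 1 returns an $\epsilon$-solution with probability at least $0.9$ using*
$$O\big(N^2d\,L^{O(1)}\log(1/\epsilon)\big)$$
*operations.*

Nothing is assumed about the separation, diameter or distribution of the points. For large $d$, the bound is smaller than the number $N^2d^2$ of entries of $\mathbf K$. The theorem also has a scalar consequence.

**Corollary 3 (Scalar kernels)** *Let $0<\nu'\le1$ and $0<\lambda\le\min(1,2\nu')$. The same bound holds for scalar ridge regression with $\varphi_{\nu'}$, and in particular with the Laplace kernel $e^{-|x-z|}$.*

We construct $\tilde O(N)$ subspaces that are cheap to update and together detect every error. Random subspace correction (Griebel and Oswald, 2012) then converges in $\tilde O(N)$ steps. Preconditioning radial kernels by finite differences goes back to Dyn et al. (1986), and our updates along cycles are related to those of Kelner et al. (2013).

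### 3.1 A multiscale graph

We begin with a standard ball-growing lemma (see Awerbuch and Peleg, 1990).

**Lemma 4 (Sparse cover)** *Given $\ell>0$ and the pairwise distances, $O(N^2L)$ operations suffice to find clusters of data points, each with a center among its members, such that*

1. *the sizes of the clusters sum to at most $2N$;*
2. *every member is within $4\ell(1+\log_2N)$ of its center;*
3. *every set of data points of diameter at most $4\ell$ lies in one cluster.*

Let $\ell_j=2^{-j}$, and let $J=O(L)$ be the least integer $J\geq0$ with $\ell_J^{2\nu-2}\le\lambda$. Then
$$\lambda/4\le\ell_J^{2\nu-2}\le\lambda.\tag{2}$$
We define a multigraph on $\{0,1,\dots,N\}$. For $0\le j\le J$, apply Lemma 4 with $\ell=\ell_j$. In each cluster, draw an edge $(i,z)$ of scale $\ell_j$ from every other member $i$ to the center $z$. Add a *ground edge* $(i,0)$ of scale $1$ for every $i\geq1$. The edge set $\mathcal E$ has size $O(NL)$.

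Think of $h\in\mathbb R^N$ as values and $r\in(\mathbb R^d)^N$ as gradients, and set $h_0=0$ and $r_0=x_0=0$. For an edge $e=(i,z)$ of scale $\ell$, define the normalized Taylor remainders
$$\partial_er=\ell^{1-\nu}(r_i-r_z),\qquad\rho_e(h,r)=\ell^{-\nu}\big(h_i-h_z-\langle r_z,x_i-x_z\rangle\big),$$
and let
$$W(h,r)=\sum_{e\in\mathcal E}\big(|\partial_er|^2+\rho_e(h,r)^2\big).$$

### 3.2 Comparing the graph with the kernel

**Proposition 5 (Extension inequality)** *For all $\alpha,r\in(\mathbb R^d)^N$ and $h\in\mathbb R^N$,*
$$\langle\alpha,r\rangle\le L^{O(1)}\,\|\alpha\|_H\,W(h,r)^{1/2}.$$

This is the dual form of an extension theorem in the style of Whitney (1934): gradients with small remainders can be fitted by a field of small kernel norm. We glue Taylor polynomials with smoothed random grids. Random partitions were used for Lipschitz extension by Lee and Naor (2005), and random grids for kernel approximation by Rahimi and Recht (2007). The additional observation here is that a grid built on Gaussian projections has a Gaussian scale mixture as its spectrum. Comparing it with the Matérn spectrum is therefore a one-dimensional problem, whatever $d$ is.

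For the other direction, define the *energy* of a linear form $(h,r)\mapsto\langle\beta,h\rangle+\langle\alpha,r\rangle$ as
$$\mathbf E\Big|\sum_i\beta_ie_\omega(x_i)+\Lambda_\alpha(e_\omega)\Big|^2+\lambda|\alpha|^2.$$
This is a positive semidefinite quadratic form in $(\beta,\alpha)$. By (1) it equals $\|\alpha\|_H^2$ when $\beta=0$.

**Proposition 6 (Energy of an edge)** *For every edge $e$ and unit vector $v$, the forms $\rho_e$ and $\langle v,\partial_e\,\cdot\rangle$ have energy at most $L^{O(1)}$.*

### 3.3 The algorithm

The values $h$ are not observed and must be eliminated. Write $(\rho_e(h,r))_e=Dh+Cr$, so that $D$ is a weighted incidence matrix. Let $\Pi$ be the orthogonal projection onto the cycle space $\ker D^{\mathsf T}$. Then
$$\min_hW(h,r)=\sum_e|\partial_er|^2+|\Pi Cr|^2.\tag{3}$$

**Lemma 7 (Projection onto cycles)** *With probability at least $0.95$, one can construct a linear map $\tilde\Pi$ with $D^{\mathsf T}\tilde\Pi=0$ and $\|\tilde\Pi-\Pi\|\le1/2$. Its construction, and each application of $\tilde\Pi$ or $\tilde\Pi^{\mathsf T}$, cost $NL^{O(1)}$.*

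Let $\pi_e$ be column $e$ of $\tilde\Pi$. Each edge gives two *blocks*: the $Nd\times d$ *difference block* $\partial_e^{\mathsf T}$ and the $Nd\times1$ *cycle block* $C^{\mathsf T}\pi_e$.

> **Algorithm 1: Curl-free Matérn regression**
>
> **Input:** $(x_i,y_i)_{i\le N}$, $\lambda$, $\epsilon$. **Output:** coefficients $\alpha$.
>
> 1. Build the graph, $\tilde\Pi$ and the blocks.
> 2. Compute $\tau_Z=\|Z^{\mathsf T}HZ\|$ for each block $Z$, and $\tau=\sum_Z\tau_Z$. Set $\alpha=0$.
> 3. Repeat $NL^{O(1)}\log(1/\epsilon)$ times: draw $Z$ with probability $\tau_Z/\tau$ and set $\alpha\leftarrow\alpha+\tau_Z^{-1}ZZ^{\mathsf T}(y-H\alpha)$.

A cycle update may change all coefficients. Appendix B.1.6 shows how to perform every step in $\tilde O(Nd)$ operations nonetheless.

## 4. Main contribution: smooth curl-free kernels encode sparse systems

**Definition 8 (Sparse system)** *An instance of $\mathrm{Sparse}(m,R)$, with $R\ge m\ge2$, consists of $M\in[-1,1]^{m\times m}$ with at most $m$ nonzero entries and $b\in[-1,1]^m$, such that $Mx=b$ has a solution of norm at most $R$. The task is to find $x$ with $|Mx-b|\le1/R$.*

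With $R=m^{O(1)}$, this covers all polynomially conditioned sparse systems. The best known algorithms for those take about $m^2$ operations (see Kelner, 2026, for bit complexity). The absence of a subquadratic algorithm has been used as a hardness hypothesis (Kyng et al., 2020), and Bafna and Vyas (2021) relate it to rank computation.

**Theorem 9 (Hardness)** *Fix a law of $t>0$ with $\mathbf Et^{3+\gamma}<\infty$ for some $\gamma\in(0,1]$, and let $\omega=\sqrt t\,g$. Then $\mathrm{Sparse}(m,R)$ reduces deterministically, in $m^{1+o(1)}$ operations, to finding one $\frac12$-solution of a curl-free problem with*
$$N,d\le m^{1/2+o(1)},\qquad R^{-O(1)}\le\lambda\le1.$$

The hypothesis holds for Gaussian and rational quadratic kernels, and for Matérn kernels with $\nu>3$. For any of them, an $\tilde O((N+d)^{4-c})$ solver with $0<c\le2$ would solve $\mathrm{Sparse}(m,m^{O(1)})$ in $m^{2-c/2+o(1)}$ operations. In particular, extending Theorem 2 to the Gaussian kernel would give $m^{3/2+o(1)}$.

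The proof first packs the sparse system into a matrix equation of side about $\sqrt m$. For $r$ a power of two, identify $\mathbb R^{r^2}$ with $r\times r$ matrices, read by rows. Let $x(X)$ be the top-left $r\times r$ corner of a larger matrix $X$.

**Proposition 10 (Packing)** *Let $r\ge2$, and let $M$ have at most $r^2$ nonzero entries, all in $[-1,1]$, and no zero row or column. Pad it with zeros to size $r^2\times r^2$. In $r^{2+o(1)}$ operations one can compute $p=O(\log^2r)$ pairs $A_j,B_j\in[-1,1]^{n\times n}$, with $n=r^{1+o(1)}$, such that $\mathcal T(X)=\sum_{j\le p}A_jXB_j$ satisfies:*

1. *$|Mx(X)|\le r^{O(1)}|\mathcal T(X)|$ for all $X$;*
2. *if $Mx=0$, there is $X$ with $x(X)=x$, $\mathcal T(X)=0$ and $|X|\le r^{O(1)}|x|$.*

This combines two known ideas. Progression-free sets extract independent scalar products from a tensor (Coppersmith and Winograd, 1990), and sparse matrices factor into switching layers (Beneš, 1965; Dao et al., 2020).

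We then place all data near the origin, where a smooth kernel behaves like a space of polynomials (Driscoll and Fornberg, 2002). The equation $\mathcal T(X)=0$ is expressed by requiring $\Lambda_\alpha$ to annihilate certain cubic polynomials. This explains the condition $\nu>3$.

## 5. Learning with divergence-free kernels

Let $\varphi$ be any function as in Section 2.1. Put $G=(k(x_i-x_j))_{i,j}$ and
$$P=(G+\lambda I)\otimes I_d,\qquad s=\mathbf{Tr}\,G(G+\lambda I)^{-1}\le N,\qquad\kappa=2+Nk(0)/\lambda.$$
Thus $P$ is the ridge matrix of the decomposable kernel $kI$. It can differ greatly from the divergence-free ridge matrix $H$, but only in few directions.

**Proposition 11 (Few outliers)** *The $Nd$ eigenvalues of $P^{-1}H$ lie in $[1/\kappa,1]$. At most $4(s/d)(1+2\log(2\kappa d))$ of them are below $1/2$.*

**Theorem 12 (Divergence-free regression)** *For $\epsilon\le1/2$, conjugate gradient preconditioned by $P$ finds an $\epsilon$-solution in $O\big((s/d)\log^2(\kappa d)+\log(1/\epsilon)\big)$ iterations. The total cost is*
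$$O\big(N^3+N^2s\log^2(\kappa d)+N^2d\log(1/\epsilon)\big).$$

Up to logarithms, this is the cost of forming and factoring one scalar Gram matrix.

## 6. Conclusion

Curl-free regression costs about one matrix-vector product for Matérn smoothness $1<\nu\le2$. Above smoothness $3$, it is as hard as a sparse system with nearly $Nd$ nonzero entries when $N$ and $d$ are comparable. Divergence-free regression costs about one scalar Cholesky factorization at every smoothness.

We do not settle the range $2<\nu\le3$, which contains the Matérn $5/2$ kernel. The lower bound is conditional and uses a polynomially small $\lambda$. We have neither optimized the powers of the logarithms nor analysed rounding errors.

## Appendix A. Reminder on quoted results

**A.1 Laplacian solvers** (Spielman and Teng, 2014). Let $A$ be symmetric, positive definite and diagonally dominant, with nonpositive off-diagonal entries and $m$ nonzero entries. Let $0<\epsilon\le1/2$. With probability at least $0.95$, one can construct a symmetric linear operator $S$ with $(1-\epsilon)A^{-1}\preccurlyeq S\preccurlyeq(1+\epsilon)A^{-1}$. Its construction and each application cost $O(m\log^{O(1)}(2m)\log(1/\epsilon))$.

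**A.2 Progression-free sets** (Behrend, 1946). In $r^{1+o(1)}$ operations one can construct $S\subset\{0,\dots,h-1\}$, with $|S|=r$ and $h=r^{1+o(1)}$, in which $s_1+s_2=2s$ implies $s_1=s_2=s$.

**A.3 Switching networks** (Beneš, 1965; Waksman, 1968). Every permutation of $\{0,1\}^w$ is a product of $2w-1$ layers, computable in $O(w2^w)$ operations. Each layer has one bit position and swaps some pairs of indices that differ only in that position.

**A.4 Spherical caps** (Ball, 1997). If $\theta$ is uniform on the unit sphere of $\mathbb R^d$, then $\mathbf{Pr}(\theta_1^2>u)\le2e^{-du/2}$.

## Appendix B. Proofs

### B.1 The curl-free solver

We write $\lesssim$ for an inequality up to a constant depending only on $\nu$.

#### B.1.1 Proof of Lemma 4

Start with the set $U$ of all indices. Pick $z\in U$ and let $U_j=\{i\in U:|x_i-x_z|\le4\ell j\}$. Take the least $j\ge0$ with $|U_{j+1}|\le2|U_j|$. Since $|U_j|\ge2^j$, we have $j\le\log_2N$. Output the cluster $U_{j+1}$ with center $z$, remove $U_j$ from $U$, and repeat until $U$ is empty.

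Items 1 and 2 and the running time follow. For item 3, consider the first round that removes a point of the given set. The whole set is still in $U$, so it lies in $U_{j+1}$. ∎

#### B.1.2 The spectrum of a random grid

Let $q=\lceil6L\rceil$. Fix a smooth probability density $\zeta$ supported in $[0,1]$, and put
$$\sigma=\mathbf 1_{[0,1]}*q\zeta(q\,\cdot),\qquad\tilde\sigma(u)=u\sigma(u).$$
Then $0\le\sigma\le1$, $\int\sigma=1$, $\sum_{c\in\mathbb Z}\sigma(u-c)=1$ and $|\sigma'|\lesssim q$. Both functions are supported in $[0,1+1/q]$, and their third derivatives have $L^1$ norm $O(q^2)$. Hence their Fourier transforms $\hat f(\xi)=\int f(u)e^{-\mathrm i\xi u}du$ satisfy $|\hat f(\xi)|\lesssim\min(1,q^2|\xi|^{-3})$, so that
$$|\xi|^{2\nu+1}|\hat f(\xi)|^2\lesssim q^4,\qquad f\in\{\sigma,\tilde\sigma\}.\tag{4}$$

A *random coordinate of scale $\ell$* is a function $u(x)=\langle g,x\rangle/\ell-b$, with $g\sim\mathcal N(0,I_d)$ and $b$ uniform on $[0,1]$ independent.

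**Lemma 13** *Let $q\le n\le2q+1$. Let $u_1,\dots,u_n$ be independent random coordinates of scales $l_a\in[\ell,1]$. Let $f_1=\dots=f_{n-1}=\sigma$ and $f_n\in\{\sigma,\tilde\sigma\}$. Then*
$$\mathbf E\sum_{c\in\mathbb Z^n}\Big|\Lambda_\alpha\Big(\prod_af_a(u_a-c_a)\Big)\Big|^2\lesssim q^7\ell^{-2\nu}\|\alpha\|_H^2.$$

**Proof** Put $E_t=\mathbf E_g|\Lambda_\alpha(e_{\sqrt tg})|^2$. By (1), $\int E_tp_\nu(t)dt=\alpha^{\mathsf T}\mathbf K\alpha$. By Cauchy–Schwarz, $E_t\le Nt|\alpha|^2$.

Summing over $c$ and averaging over the shifts gives an integral over all translations of $\mathbb R^n$. By Plancherel's theorem, this integral equals
$$\int_{\mathbb R^n}\big|\Lambda_\alpha(e_{\omega(\xi)})\big|^2\prod_a\frac{|\hat f_a(\xi_a)|^2}{2\pi}\,d\xi,\qquad\omega(\xi)=\sum_a\frac{\xi_ag_a}{l_a}.$$
For fixed $\xi$, the vector $\omega(\xi)$ has law $\mathcal N(0,tI_d)$ with $t=\sum_a\xi_a^2/l_a^2$. The quantity to bound is therefore $\int E_t\,\mu(t)dt$, where
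$$\mu=\mu_1*\dots*\mu_n,\qquad\mu_a(t)=\frac{l_a|\hat f_a(l_a\sqrt t)|^2}{2\pi\sqrt t}\quad(t>0).$$
The mass of $\mu_a$ is $\int f_a^2$. It is at most $1$ for $a<n$ and at most $4$ for $a=n$.

By (4), $t^{\nu+1}\mu_a(t)\lesssim q^4\ell^{-2\nu}$. Using $(\sum_at_a)^{\nu+1}\le n^\nu\sum_at_a^{\nu+1}$ inside the convolution gives
$$t^{\nu+1}\mu(t)\lesssim n^{\nu+1}q^4\ell^{-2\nu}\lesssim q^7\ell^{-2\nu}.$$
For $t\ge1$ this means $\mu(t)\lesssim q^7\ell^{-2\nu}p_\nu(t)$, which bounds the integral over $t\ge1$.

If $t\le1$, then $|\xi_a|\le1$ for every $a$. Since $|\hat f_a|\le1$ for $a<n$ and $|\hat f_n|\le2$, we get $\int_0^1\mu\le4\pi^{-n}\le4\lambda/N$. This range contributes at most $4\lambda|\alpha|^2$. ∎

#### B.1.3 Proof of Proposition 5

Let $P_i(x)=h_i+\langle r_i,x-x_i\rangle$, so that $P_0=0$. Let $w_i^2$ be the sum of $|\partial_er|^2+\rho_e^2$ over the edges $e=(i,z)$ issuing from $i$. Then $\sum_iw_i^2=W:=W(h,r)$. For such an edge of scale $\ell$, and trivially when $z=i$,
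$$|(P_i-P_z)(x_i)|\le\ell^\nu w_i,\qquad|\nabla(P_i-P_z)|\le\ell^{\nu-1}w_i.\tag{5}$$

*Step 1: random interpolants.* Independently for each level $0\le j\le J$, draw $q$ random coordinates of scale $\ell_j$. They define a partition of unity
$$\psi_c=\prod_{a\le q}\sigma(u_a-c_a),\qquad c\in\mathbb Z^q.$$
Say that $i$ *occupies* $c$ if $u_a(x_i)-c_a\in[0,1+1/q]$ for all $a$. Otherwise $\psi_c$ vanishes near $x_i$.

Call the level *good* if every pair with $|x_i-x_{i'}|>4\ell_j$ has $|\langle g_a,x_i-x_{i'}\rangle|>2\ell_j$ for some $a$. The failure probability is at most $N^2(0.4)^q\le1/2$. From now on, condition every level on being good. Levels stay independent and shifts stay uniform. The expectation of a nonnegative variable depending on at most two levels grows by a factor at most $4$.

The points occupying a cell now have diameter at most $4\ell_j$, so they lie in one cluster of level $j$. Let $z(c)$ be the center of the first such cluster, and set $z(c)=0$ for unoccupied cells. Define
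$$F_j=\sum_c\psi_cP_{z(c)}.$$
At level $-1$, use a single cell with $\psi=1$ and $z=0$, occupied by all points, so that $F_{-1}=0$. For every realization,
$$\langle\alpha,r\rangle=\sum_i\langle\alpha_i,r_i-\nabla F_J(x_i)\rangle+\sum_{j=0}^J\Lambda_\alpha(F_j-F_{j-1}).\tag{6}$$

*Step 2: the finest level.* We have $F_J-P_i=\sum_c\psi_c(P_{z(c)}-P_i)$, and only cells occupied by $i$ matter near $x_i$. By (5),
$$|\langle\alpha_i,r_i-\nabla F_J(x_i)\rangle|\le\ell_J^{\nu-1}w_i|\alpha_i|+\ell_J^\nu w_i\sum_c|\langle\alpha_i,\nabla\psi_c(x_i)\rangle|.$$
The product rule bounds the last sum by $O(q/\ell_J)\sum_a|\langle\alpha_i,g_a\rangle|$, whose expectation is $O(q^2|\alpha_i|/\ell_J)$. By (2) and Cauchy–Schwarz, the first sum in (6) has expected absolute value
$$\lesssim q^2\sqrt\lambda\,|\alpha|\sqrt W\le q^2\|\alpha\|_H\sqrt W.$$

*Step 3: two consecutive levels.* Fix $j$ and put $\ell=\ell_j$. From now on $c$ denotes a pair of cells, one at each of the levels $j$ and $j-1$. Let $\psi_c$ be the product of their partition functions, and say that $i$ occupies $c$ if it occupies both. Then
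$$F_j-F_{j-1}=\sum_c\psi_cQ_c,$$
where $Q_c$ is the difference of the two associated affine functions. If $i$ occupies $c$, comparing both functions with $P_i$ through (5) gives
$$|Q_c(x_i)|+\ell|\nabla Q_c|\lesssim\ell^\nu w_i.\tag{7}$$
For $j=0$ this uses the ground edge. Let $n_i$ be the number of pairs occupied by $i$. Averaging over the shifts gives $\mathbf En_i\le(1+1/q)^{2q}\le e^2$.

We next replace each $Q_c$ by a function of one more random coordinate. Draw a fresh $u=\langle g,\cdot\rangle/\ell-b$. For occupied $c$, let $x_c$ be its first occupying point and put
$$\tilde Q_c(x)=Q_c(x_c)+\langle g,\nabla Q_c\rangle\langle g,x-x_c\rangle.$$
Then $\mathbf E_g\tilde Q_c=Q_c$. For every $c'\in\mathbb Z$ we can write
$$\tilde Q_c=A_{c,c'}+B_c\,(u-c'),\qquad B_c=\ell\langle g,\nabla Q_c\rangle,$$
with $A_{c,c'}$ constant in $x$. Inserting $\sum_{c'}\sigma(u-c')=1$ gives
$$\Lambda_\alpha(F_j-F_{j-1})=\mathbf E_{g,b}\sum_{(c,c')}\Big[A_{c,c'}\Lambda_\alpha\big(\psi_c\,\sigma(u-c')\big)+B_c\Lambda_\alpha\big(\psi_c\,\tilde\sigma(u-c')\big)\Big].\tag{8}$$
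The sum may be restricted to those $(c,c')$ for which some $i$ occupies $c$ and has $u(x_i)-c'\in[0,1+1/q]$.

For such an $i$ we have $|A_{c,c'}|\le|\tilde Q_c(x_i)|+2|B_c|$. Whenever $i$ occupies $c$, we have $|x_i-x_c|\le4\ell$, so (7) and Gaussian fourth moments give
$$\mathbf E_g\big[\tilde Q_c(x_i)^2+B_c^2\big]\lesssim\ell^{2\nu}w_i^2.$$
Each $i$ allows at most two values of $c'$. Hence, over the restricted sum,
$$\mathbf E\sum_{(c,c')}\big(A_{c,c'}^2+B_c^2\big)\lesssim\ell^{2\nu}\sum_iw_i^2\,\mathbf En_i\lesssim\ell^{2\nu}W.$$
Apply Cauchy–Schwarz to (8). Bound the other factor by Lemma 13, with $n=2q+1$ (or $n=q+1$ if $j=0$), after removing the conditioning. The powers of $\ell$ cancel, and
$$\mathbf E|\Lambda_\alpha(F_j-F_{j-1})|\lesssim q^{7/2}\|\alpha\|_H\sqrt W.$$
Taking expectations in (6) and summing over the $O(L)$ levels completes the proof. ∎

#### B.1.4 Proof of Proposition 6

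For a ground edge, the two energies are $1$ and $\mathbf Et+\lambda$, both $O(1)$.

Otherwise let $e=(i,z)$ have scale $\ell$. Then $\delta=x_i-x_z$ satisfies $|\delta|\le\varrho:=4\ell(1+\log_2N)$. Splitting the integral at $t=\varrho^{-2}$, and using $1<\nu\le2$, gives
$$I:=\int\min(t\varrho^2,t^2\varrho^4)\,p_\nu(t)\,dt\lesssim\varrho^{2\nu}\big(1+\log_+(1/\varrho)\big)\lesssim L\varrho^{2\nu}.$$
The logarithm is needed only for $\nu=2$. We also have
$$|e^{\mathrm iu}-1|^2\le4\min(1,u^2),\qquad|e^{\mathrm iu}-1-\mathrm iu|^2\le4\min(u^2,u^4).$$
Take $u=\langle\omega,\delta\rangle$ and integrate first over $g$, then over $t$. The energy of $\langle v,\partial_e\,\cdot\rangle$ is $\lesssim\ell^{2-2\nu}(\varrho^{-2}I+\lambda)$, and that of $\rho_e$ is $\lesssim\ell^{-2\nu}(I+\lambda\varrho^2)$. Both are at most $L^{O(1)}$, because $\varrho\lesssim L\ell$ and $\lambda\le4\ell^{2\nu-2}$ by (2). ∎

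#### B.1.5 Proof of Lemma 7

Apply A.1 to $D^{\mathsf T}D$, which is positive definite because of the ground edges. Use an accuracy $\epsilon'\le1/(2+2\|D\|)$, and call the resulting operator $S$. Since $\|D\|\le\sqrt{2|\mathcal E|}\,\ell_J^{-\nu}$, we can take $\log(1/\epsilon')=O(L)$.

Let $\iota:\mathbb R^N\to\mathbb R^{\mathcal E}$ place a vector on the ground edges, so that $D^{\mathsf T}\iota=I$. Set
$$\tilde\Pi=(I-\iota D^{\mathsf T})(I-DSD^{\mathsf T}).$$
Then $D^{\mathsf T}\tilde\Pi=0$. Since $(I-\iota D^{\mathsf T})\Pi=\Pi$,
$$\tilde\Pi-\Pi=(I-\iota D^{\mathsf T})\,D\big((D^{\mathsf T}D)^{-1}-S\big)D^{\mathsf T}.$$
This has norm at most $(1+\|D\|)\epsilon'\le1/2$. The costs follow from A.1. ∎

#### B.1.6 Proof of Theorem 2

Assume that the construction in Lemma 7 succeeds.

*The blocks detect the error.* From $\tilde\Pi=\Pi\tilde\Pi$ we get $|\tilde\Pi^{\mathsf T}v|=|\tilde\Pi^{\mathsf T}\Pi v|\ge\frac12|\Pi v|$. By (3),
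$$\sum_Z|Z^{\mathsf T}r|^2\ge\tfrac14\min_hW(h,r).$$
Take $r=y-H\alpha=H(\alpha^\circ-\alpha)$ and apply Proposition 5 to $\alpha^\circ-\alpha$. This gives
$$\sum_Z|Z^{\mathsf T}r|^2\ge L^{-O(1)}\|\alpha^\circ-\alpha\|_H^2.\tag{9}$$

*The total weight is small.* By Proposition 6, each difference block has $\tau_Z\le L^{O(1)}$. Let $\Gamma$ be the Gram matrix of the forms $\rho_e$ for the energy. Since $D^{\mathsf T}\pi_e=0$, the form $\sum_{e'}(\pi_e)_{e'}\rho_{e'}$ equals $\langle C^{\mathsf T}\pi_e,r\rangle$ and does not involve $h$. Its energy is therefore $\pi_e^{\mathsf T}\Gamma\pi_e=\|C^{\mathsf T}\pi_e\|_H^2$. Using Proposition 6 again, the cycle blocks have total weight
$$\mathbf{Tr}(\tilde\Pi^{\mathsf T}\Gamma\tilde\Pi)\le\|\tilde\Pi\|^2\,\mathbf{Tr}\,\Gamma\le NL^{O(1)}.$$
Thus $\tau\le NL^{O(1)}$.

*Convergence.* Expanding the square shows that an update with $Z$ decreases $\|\alpha^\circ-\alpha\|_H^2$ by at least $|Z^{\mathsf T}r|^2/\tau_Z$. Blocks with $\tau_Z=0$ are zero and can be ignored. The expected decrease is thus at least $\tau^{-1}\sum_Z|Z^{\mathsf T}r|^2$. By (9), this is at least a fraction $1/(NL^{O(1)})$ of the squared error.

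After $NL^{O(1)}\log(1/\epsilon)$ steps, the expected squared error is at most $\epsilon^2\|\alpha^\circ\|_H^2/20$. Markov's inequality and Lemma 7 give success probability at least $0.9$.

*Preprocessing.* Distances and kernel coefficients cost $O(N^2d)$, and the graph costs $O(N^2L^2)$. Each row of $C$ involves at most one data point, so each entry of $\Phi=CHC^{\mathsf T}$ costs $O(d)$.

Compute the matrices $\tilde\Pi$ and $\Phi\tilde\Pi=(\tilde\Pi^{\mathsf T}\Phi)^{\mathsf T}$ by $2|\mathcal E|$ applications of $\tilde\Pi$ or its transpose. This costs $N^2L^{O(1)}$ and also gives the cycle weights $\pi_e^{\mathsf T}\Phi\pi_e$. For a difference block, $Z^{\mathsf T}HZ$ is a combination of $I$ and $\delta\delta^{\mathsf T}$, so its norm is explicit.

*One step.* We maintain $\alpha$ and the vector $\chi=C(y-H\alpha)\in\mathbb R^{\mathcal E}$, but not the full residual.

- A difference step needs the residual at two points at most, which costs $O(Nd)$. It changes $\alpha$ at those points only. The resulting changes in $H\alpha$, and then in $\chi$, cost $O(NLd)$.
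- A cycle step computes the scalar $\vartheta=\langle\pi_e,\chi\rangle/\tau_Z$. It adds $\vartheta C^{\mathsf T}\pi_e$ to $\alpha$, at cost $O(NLd)$. It then subtracts $\vartheta\Phi\pi_e$ from $\chi$, using the stored column.

Multiplying by the number of steps proves the theorem. ∎

#### B.1.7 Proof of Corollary 3

Take $\nu=\nu'+1$ and embed the points in $\mathbb R^d\times\{0\}$. The last output coordinate of $K^{curl}$ decouples from the others. Since $tp_\nu(t)=p_{\nu'}(t)/(2\nu')$, its kernel is
$$\int te^{-t|\delta|^2/2}p_\nu(t)\,dt=\varphi_{\nu'}(\delta)/(2\nu').$$
Apply Theorem 2 with ridge $\lambda/(2\nu')$ and labels $(0,y_i/(2\nu'))$, and keep the last coordinates. ∎

### B.2 Hardness

Call a linear map on matrices a *step* if it has the form $X\mapsto AXB+A'XB'$, with all coefficient entries in $[-1,1]$. Indices of entries start at $0$.

#### B.2.1 Entrywise products

**Lemma 14** *For $\Omega\in[-1,1]^{r\times r}$, entrywise multiplication by $\Omega$ is a composition of $O(\log r)$ steps on matrices of side $r^{1+o(1)}$. Every run of consecutive steps has norm at most $r$.*

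**Proof** Take $S$ and $h$ from A.2, and use indices modulo $2h+1$. The shear $(i,j)\mapsto(i,j\pm i)$ of positions is a composition of $O(\log h)$ steps. Indeed, for each bit $b$, shift by $\pm2^b$ the rows whose index has that bit set. This has the form $X\mapsto AXB+(I-A)X$, with $A$ a coordinate projection and $B$ a cyclic shift. Shears in the other direction are similar. All these steps permute entries.

Embed $X$ and $\Omega$ in rows $0,\dots,r-1$ and columns $S$. With two shears, move the entry $(j,s)$ of $X$ to $(j-s,j)$. Multiply on the right by the matrix $B$ with $B_{j,j+s}=\Omega_{j,s}$ for $j<r$ and $s\in S$, and zeros elsewhere. Note that $\|B\|\le r$.

Consider the product at position $(j-s,j+s)$, with $j<r$ and $s\in S$. An intermediate index $j'$ contributes only if $s_1=j'-j+s$ and $s_2=j+s-j'$ both lie in $S$. Then $s_1+s_2=2s$ modulo $2h+1$, hence as integers. This forces $s_1=s$ and $j'=j$, so the entry is $X_{j,s}\Omega_{j,s}$.

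Move it back along
$$(j-s,j+s)\mapsto(j-s,2s)\mapsto(j-s,s)\mapsto(j,s),$$
using two shears and a column permutation. Finally, restrict to the original rows and columns. Every step other than multiplication by $B$ has norm at most $1$. ∎

#### B.2.2 Proof of Proposition 10

Let $\Theta$ be the prefix-sum operator on $\mathbb R^{r^2}$. It is a step: one term sums the earlier rows and the other sums within the current row. Its inverse, $x\mapsto(x_j-x_{j-1})_j$ with $x_{-1}=0$, is also a step: one term acts within rows and the other across row ends. Their transposes are steps as well.

List the nonzero entries of $M$ by columns. Let $Q_1$ be the partial permutation sending coordinate $j$ to the position of the first entry of column $j$. By telescoping, $\Theta Q_1\Theta^{-1}x$ carries $x_j$ at the position of every entry of column $j$. Define $Q_3$ in the same way for the list by rows. Let $Q_2$ send the position of each entry in the first list to its position in the second, multiplied by the value of that entry. Then
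$$M=(\Theta Q_3\Theta^{-1})^{\mathsf T}\,Q_2\,(\Theta Q_1\Theta^{-1}).\tag{10}$$

Each of $Q_1,Q_2,Q_3^{\mathsf T}$ is a permutation times a diagonal map. Decompose the permutations by A.3. A layer equals $\frac12\mathsf H\,\Omega\,\mathsf H$, where $\Omega$ is a diagonal map with entries $\pm1$ and $\mathsf H$ applies $\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$ to the layer's bit. That bit belongs to the row index or to the column index, so $\mathsf H$ is a step. Diagonal maps are entrywise products, covered by Lemma 14. Hence $M=T_w\cdots T_1$, with $w=O(\log^2r)$ steps.

Every run of consecutive steps has norm $r^{O(1)}$. Indeed, (10) has seven factors, each of norm at most $r^2$. Within a factor $Q$, complete layers and diagonal maps have norm at most $1$. A run contains at most two incomplete ones, each of norm at most $2r$.

Pad the steps with zeros so that they act on square matrices of one size. Let $X$ have diagonal blocks $X_0,\dots,X_{w-1}$ of that size, and put $X_w=0$. Let $\mathcal T(X)$ be block diagonal with blocks $T_lX_{l-1}-X_l$, $1\le l\le w$. It is a sum of at most $3w$ terms $A_jXB_j$. Item 1 follows from
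$$T_w\cdots T_1X_0=\sum_{l=1}^wT_w\cdots T_{l+1}(T_lX_{l-1}-X_l).$$
For item 2, take $X_l=T_l\cdots T_1x$. All matrices can be written down in $r^{2+o(1)}$ operations. ∎

#### B.2.3 Proof of Theorem 9

Here "poly" denotes a quantity at most $R^{O(1)}$ that does not depend on the parameter $\eta\in(0,1)$ chosen at the end.

We may assume $b\ne0$. Replace $M$ by $[-b,M]$ and delete its zero rows and columns. We must now find $x$ with $x_0=1$ and $|Mx|\le1/R$. Apply Proposition 10 with $2m\le r^2<8m$. It gives a matrix $X^*$ with $\mathcal T(X^*)=0$, $X^*_{00}=1$ and $|X^*|\le\mathrm{poly}$.

*Step 1: one-sided variables.* Given a *frame* $F\in\mathbb R^{2n\times n}$, a *left variable* is a matrix $FY$ and a *right variable* is a matrix $(FY)^{\mathsf T}$, where $Y\in\mathbb R^{n\times2n}$ is free. For $1\le j\le p$, introduce:

- a left variable $U_j$ with frame $\binom I{A_j}$ and a right variable $V_j$ with frame $\binom I{B_j^{\mathsf T}}$;
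- a left variable $U_j'$ and a right variable $V_j'$, both with frame $\binom I0$ if $j=1$ and $\binom0I$ otherwise.

Impose the $2p$ relations
$$U_j-V_j=0\ \ (j\ge1),\qquad U_j-U_1+U_j'+V_j'=0\ \ (j\ge2),\qquad\sum_jU_j+U_1'+V_1'=0.$$
Let $\mathrm{res}$ be the joint Frobenius norm of the left-hand sides. Write the top block row of $U_j$ as $(X_j,X_j')$, and put $X=X_1$.

The first relations give $|X_j'-X_jB_j|\le\mathrm{poly}\cdot\mathrm{res}$. The top-left blocks of the second give $|X_j-X|\le\mathrm{res}$. The bottom-right block of the third gives $|\sum_jA_jX_j'|\le\mathrm{res}$. Therefore
$$|\mathcal T(X)|\le\mathrm{poly}\cdot\mathrm{res}.\tag{11}$$

Conversely, take $U_j=V_j=\binom I{A_j}X^*(I,B_j)$. Then $U_j-U_1$ has zero top-left block, and $\sum_jU_j$ has zero bottom-right block. The primed variables can cancel all the other blocks. This gives an *exact assignment*, with $\mathrm{res}=0$, $X=X^*$ and norm at most poly.

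*Step 2: the data.* Rename the variables $\Xi_v$, $1\le v\le4p$, with frames $F_v$ and free parts $Y_v$. Let $c_v\in\{0,\pm1\}^{2p}$ list the coefficients of $\Xi_v$ in the relations, and let $f_{v,i}$ be column $i$ of $F_v$.

Work in $\mathbb R^{2p}\times\mathbb R^{2n}\times\mathbb R^{2n}$. For all $v$, all $i$ and all signs $s,s'$, take the point
$$\eta\,(sc_v,\ s'f_{v,i},\ 0)\ \text{ if $v$ is left},\qquad\eta\,(sc_v,\ 0,\ s'f_{v,i})\ \text{ if $v$ is right}.$$
Thus $N=16pn$ and $d=2p+4n$ are at most $m^{1/2+o(1)}$. Set $\lambda=\eta^{4+2\gamma}$.

A coefficient vector $\alpha$ determines an assignment as follows. Row $i$ of $Y_v$, written $Y_{v,i}$, is the third block of $\sum_{s,s'}ss'\alpha_{v,i,s,s'}$ if $v$ is left, and its second block if $v$ is right. Define the labels by $\langle y,\alpha\rangle=X_{00}$. The vector $y$ has four nonzero entries, each $\pm1$.

*Step 3: the norm of $\alpha$.* Write $\omega=(\omega^0,\omega',\omega'')$ and $\psi(\omega)=\sum_x\langle\alpha_x,\omega\rangle e_\omega(x)$, summing over the data. By (1), $\|\alpha\|_H^2=\mathbf E|\psi|^2+\lambda|\alpha|^2$.

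Let $\psi_{\rm odd}$ be the part of $\psi$ that is odd in each of the three blocks. Taking this part is an orthogonal projection, because the law of $\omega$ is invariant under changing the sign of a block. The four points of a left pair $(v,i)$ contribute
$$-\langle Y_{v,i},\omega''\rangle\,\sin(\eta\langle c_v,\omega^0\rangle)\,\sin(\eta\langle f_{v,i},\omega'\rangle)$$
to $\psi_{\rm odd}$. For a right pair, exchange $\omega'$ and $\omega''$.

We have $|\sin a\sin b-ab|\le2|ab|(|a|^\gamma+|b|^\gamma)$ and $\mathbf E|\omega|^{6+2\gamma}\le\mathrm{poly}$. Hence
$$\psi_{\rm odd}=-\eta^2\sum_v\langle c_v,\omega^0\rangle\,\omega'^{\mathsf T}\Xi_v\,\omega''+\mathrm{err},\qquad\|\mathrm{err}\|_{L^2}\le\mathrm{poly}\cdot\eta^{2+\gamma}|\alpha|.\tag{12}$$
The monomials $\omega^0_a\omega'_b\omega''_c$ are orthogonal, each with squared norm $\mathbf Et^3$. The main term in (12) therefore has $L^2$ norm $\eta^2(\mathbf Et^3)^{1/2}\,\mathrm{res}$. Since $\eta^{2+\gamma}|\alpha|\le\|\alpha\|_H$, every $\alpha$ satisfies
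$$\mathrm{res}\le\mathrm{poly}\cdot\eta^{-2}\|\alpha\|_H.\tag{13}$$

Now start from the exact assignment. Define $\alpha^*$ by placing $ss'Y_{v,i}/4$ in the relevant block at each point, with zeros elsewhere. Then $\langle y,\alpha^*\rangle=1$, $\psi=\psi_{\rm odd}$, and the main term of (12) vanishes. Consequently
$$\|\alpha^*\|_H\le\mathrm{poly}\cdot\eta^{2+\gamma}.\tag{14}$$

*Step 4: decoding.* Let $\alpha$ be a $\frac12$-solution. Then
$$\langle y,\alpha\rangle\ge\tfrac12\|\alpha^\circ\|_H^2,\qquad\|\alpha\|_H\le\tfrac32\|\alpha^\circ\|_H.$$
Also $1=\langle y,\alpha^*\rangle\le\|\alpha^\circ\|_H\|\alpha^*\|_H$. So $\bar\alpha=\alpha/\langle y,\alpha\rangle$ satisfies $\|\bar\alpha\|_H\le3\|\alpha^*\|_H$.

Let $X$ be the matrix determined by $\bar\alpha$, and output $x=x(X)$. Then $x_0=1$. By (11), (13), (14) and item 1 of Proposition 10,
$$|Mx|\le\mathrm{poly}\cdot\eta^\gamma.$$
Taking $\eta=R^{-c}$ for a large enough constant $c$ makes this at most $1/R$. ∎

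### B.3 Divergence-free kernels

#### B.3.1 Proof of Proposition 11

We have $\lambda I\preccurlyeq H=P-\mathbf K^{curl}\preccurlyeq P\preccurlyeq\kappa\lambda I$, which gives the range of the eigenvalues.

In this proof, draw $\omega$ from its law reweighted by $|\omega|^2/k(0)$. This is a rotation-invariant probability measure with no atom at $0$, so $\theta=\omega/|\omega|$ is uniform on the sphere. Put
$$v=\sqrt{k(0)}\,(G+\lambda I)^{-1/2}\big(e_\omega(x_i)\big)_{i\le N}.$$
Then $|v|^2\le\kappa$, and $\mathbf Evv^*=G(G+\lambda I)^{-1}\preccurlyeq I$ has trace $s$. Moreover
$$P^{-1/2}HP^{-1/2}=I-T,\qquad T=\mathbf E\big[vv^*\otimes\theta\theta^{\mathsf T}\big].$$

Let $(v',\theta')$ be an independent copy of $(v,\theta)$. We have $\mathbf E|\langle v,v'\rangle|^2=\mathbf{Tr}\big[(\mathbf Evv^*)^2\big]\le s$. For $u>0$, A.4 applied to $\theta'$ gives
$$\mathbf{Tr}\,T^2=\mathbf E\big[|\langle v,v'\rangle|^2\langle\theta,\theta'\rangle^2\big]\le us+\kappa\,\mathbf E\big[|v|^2\mathbf 1_{\langle\theta,\theta'\rangle^2>u}\big]\le us+2\kappa se^{-du/2}.$$
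With $u=(2/d)\log(2\kappa d)$, the right side is $(s/d)(1+2\log(2\kappa d))$. At most $4\,\mathbf{Tr}\,T^2$ eigenvalues of $T$ exceed $1/2$. ∎

#### B.3.2 Proof of Theorem 12

We use the usual argument for outlying eigenvalues (Axelsson and Lindskog, 1986). After $n$ iterations from zero, the relative error in $\|\cdot\|_H$ is at most the maximum of $|f|$ on the spectrum of $P^{-1}H$, for any polynomial $f$ of degree at most $n$ with $f(0)=1$.

Let $u_1,\dots,u_q$ be the eigenvalues below $1/2$, and take
$$f(u)=(1-u)^j\prod_{i\le q}(1-u/u_i).$$
It vanishes at these eigenvalues, and $|f|\le2^{-j}\kappa^q$ on $[1/2,1]$. So $j=\lceil q\log_2\kappa+\log_2(1/\epsilon)\rceil$ suffices, and Proposition 11 bounds the degree $q+j$ as claimed.

Forming and factoring $G+\lambda I$ costs $O(N^2d+N^3)$. Each iteration then costs $O(N^2d)$. ∎

## References

S. Ament and C. Gomes. Scalable first-order Bayesian optimization via structured automatic differentiation. In *ICML*, 2022.

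B. Awerbuch and D. Peleg. Sparse partitions. In *FOCS*, 1990.

O. Axelsson and G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. *Numerische Mathematik*, 48, 1986.

A. Backurs, P. Indyk, and L. Schmidt. On the fine-grained complexity of empirical risk minimization: kernel methods and neural networks. In *NIPS*, 2017.

M. Bafna and N. Vyas. Optimal fine-grained hardness of approximation of linear equations. arXiv:2106.13210, 2021.

K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*. Cambridge University Press, 1997.

F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *PNAS*, 32, 1946.

V. E. Beneš. *Mathematical Theory of Connecting Networks and Telephone Traffic*. Academic Press, 1965.

R. Brault and F. d'Alché-Buc. Random Fourier features for operator-valued kernels. Extended manuscript, n.d.

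R. Brault, M. Heinonen, and F. d'Alché-Buc. Random Fourier features for operator-valued kernels. In *ACML*, 2016.

Y. Chen, H. Owhadi, and F. Schäfer. Sparse Cholesky factorization for solving nonlinear PDEs via Gaussian processes. *Mathematics of Computation*, 2025.

S. Chmiela et al. Machine learning of accurate energy-conserving molecular force fields. *Science Advances*, 3, 2017.

D. Coppersmith and S. Winograd. Matrix multiplication via arithmetic progressions. *Journal of Symbolic Computation*, 9, 1990.

T. Dao et al. Kaleidoscope: an efficient, learnable representation for all structured linear maps. In *ICLR*, 2020.

F. de Roos, A. Gessner, and P. Hennig. High-dimensional Gaussian process inference with derivatives. In *ICML*, 2021.

M. Dereziński and J. Yang. Solving dense linear systems faster than via preconditioning. In *STOC*, 2024.

T. A. Driscoll and B. Fornberg. Interpolation in the limit of increasingly flat radial basis functions. *Computers & Mathematics with Applications*, 43, 2002.

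N. Dyn, D. Levin, and S. Rippa. Numerical procedures for surface fitting of scattered data by radial functions. *SIAM Journal on Scientific and Statistical Computing*, 7, 1986.

M. Griebel and P. Oswald. Greedy and randomized versions of the multiplicative Schwarz method. *Linear Algebra and its Applications*, 437, 2012.

J. A. Kelner. Solving linear systems in $\tilde O(mn\log\frac\kappa\epsilon)$ bit operations. arXiv:2609.38101, 2026.

J. A. Kelner, L. Orecchia, A. Sidford, and Z. A. Zhu. A simple, combinatorial algorithm for solving SDD systems in nearly-linear time. In *STOC*, 2013.

R. Kyng and P. Zhang. Hardness results for structured linear systems. In *FOCS*, 2017.

R. Kyng, D. Wang, and P. Zhang. Packing LPs are hard to solve accurately, assuming linear equations are hard. In *SODA*, 2020.

J. R. Lee and A. Naor. Extending Lipschitz functions via random metric partitions. *Inventiones Mathematicae*, 160, 2005.

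I. Macêdo and R. Castro. Learning divergence-free and curl-free vector fields with matrix-valued kernels. Technical report, IMPA, 2008.

A. Rahimi and B. Recht. Random features for large-scale kernel machines. In *NIPS*, 2007.

F. Schäfer, T. J. Sullivan, and H. Owhadi. Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity. *Multiscale Modeling & Simulation*, 19, 2021.

S. Shalev-Shwartz and T. Zhang. Stochastic dual coordinate ascent methods for regularized loss minimization. *JMLR*, 14, 2013.

D. A. Spielman and S.-H. Teng. Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. *SIAM Journal on Matrix Analysis and Applications*, 35, 2014.

A. Waksman. A permutation network. *Journal of the ACM*, 15, 1968.

H. Whitney. Analytic extensions of differentiable functions defined in closed sets. *Transactions of the AMS*, 36, 1934.
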